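# Optimal Cost and Optimal Predicate Erosion in Regular Signal Temporal Logic Planning Problems with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much small noise adds to the optimal cost of chance-constrained motion planning under signal temporal logic (STL), with the optimum taken over all causal policies. The system is control-affine, with bounded inputs, a quadratic input cost, and noise of size $\sigma$ acting directly on the active predicates. The noise-free optimum is assumed regular: it is unique and unsaturated, satisfies a second-order sufficient condition, and has decoupled contacts with the predicates, of largest relative degree $\rho\ge2$. Let $k=2\rho$ if a contact of that degree lasts for a positive time and $k=2\rho-1$ otherwise, and put $\gamma=2k/(2k-1)$. For risks $\delta=o(\sigma^\gamma)$ with $\sigma^2\log(1/\delta)\to0$, two scales govern the added cost: $\sigma^\gamma$ and $m=(\sigma^2\log(1/\delta))^{\rho/(2\rho-1)}$. If $m\ll\sigma^\gamma$, the added cost is asymptotic to a constant times $\sigma^\gamma$, and the constant does not depend on $\delta$. If $m\gg\sigma^\gamma$ and every contact of degree $\rho$ is hard or locally recoverable, we obtain the optimal margins and the added cost in closed form, up to $o(m)$. In this setting, erosion by a fixed-gain tube exceeds the optimal added cost by an unbounded factor.

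**Index Terms**—Motion planning, signal temporal logic, chance constraints, stochastic optimal control.

## I. Introduction

A robot that performs a timed task under noise must keep some distance from the boundaries of that task, and this distance costs effort. STL [4] describes such tasks in continuous time, and a chance constraint asks that the task be completed with probability at least $1-\delta$. A designer needs to know how large the margins must be and how much they must cost.

Ma, Liu, Chou and Chen [1] give sufficient margins for nonlinear stochastic systems. They enclose the tracking error in a probabilistic reachable tube, erode every predicate by the tube, and solve a deterministic problem. For a fixed contracting controller, the tube radius grows like $\sigma\sqrt{\log(1/\delta)}$ [1], [3]. Their guarantee concerns feasibility. The related analysis in [2] compares the expected cost with the cost of the eroded plan. Neither work compares erosion with the best feedback policy.

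Small-noise theory treats neighboring questions. Without state constraints, a smooth optimal value changes by $O(\sigma^2)$ [5]. Optimal escape exponents are values of deterministic games [6], [7], and safety filters have been built from least-effort disturbances [8]. When the input acts directly on the constrained coordinates, there are vanishing-viscosity results [9], [10], and a logarithmic transformation leads to the Airy-type $\sigma^{4/3}$ behavior of Brownian motion near a curved obstacle [11], [12]. Least-energy approximation of Brownian paths is studied for first-order energies in [13], [14]. In the simulated benchmarks of [1], however, the noise moves the position directly, while the input reaches it through at least two integrations. The logarithmic transformation then fails. We know of no earlier sharp asymptotics for the optimal cost in this situation.

In this paper we obtain them for control-affine systems with a regular nominal optimum (Assumptions 1–3), for small noise and small risk. The contributions are as follows.

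- We prove **lower bounds valid for every causal policy**, with exact leading constants. For relative degree two, the two scales are $(\sigma^2\log(1/\delta))^{2/3}$ and either $\sigma^{6/5}$ or $\sigma^{8/7}$.
- We construct **policies that attain these bounds** within the input limits. Over a range of risks extending to $\exp(-\sigma^{-c})$, greater reliability is free to leading order.
- For smaller risks, we give a **closed-form optimal erosion** for hard contacts of maximal degree. Recoverable "eventually" contacts need no erosion at that scale.

Two ideas are borrowed. Localizing to a Brownian control problem follows the approach used for optimal tracking in [15]. Our smoother is a causal form of multiscale thresholding [16].

Section II formulates the problem, and Section III states the main result. Section IV reduces the analysis to scalar problems. Section V proves the lower bounds, Section VI constructs the policies, and Section VII gives examples.

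*Notations.* For functions of time, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $L^2$, $L^1$ and uniform norms. For random variables we write $\|\cdot\|_{L^q}$. We set $y_\pm=\max(\pm y,0)$. The constants $C,c>0$ depend only on the problem data and on any indicated subscripts. Asymptotic symbols refer to $\sigma\to0$, with auxiliary parameters fixed. We use the standard interpolation inequality on a fixed interval,
$$\|z^{(q)}\|_\infty\le\varepsilon\|z^{(\rho)}\|+C_\varepsilon\|z\|_1,\qquad 0\le q<\rho. \tag{1}$$

## II. Problem Formulation

### A. Dynamic Model

Consider the system and cost
$$dX_t=\big(f(X_t)+F(X_t)u_t\big)dt+\sigma g(X_t)\,dW_t,\qquad X_0=x_0,$$
$$J=\int_0^T\big(\ell(X_t)+\tfrac12|u_t|^2\big)dt+\Phi(X_T).$$
The input set $\mathcal U$ is compact and convex. The functions $f,F,g,\ell,\Phi$ are smooth, and they and each of their derivatives are bounded. A *policy* is a $\mathcal U$-valued process that is progressively measurable for the filtration $(\mathcal F_t)$ generated by the Brownian motion $W$ and an independent initial seed. If $g$ is invertible, $W$ can be recovered from the state and input histories.

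**Remark 1.** It suffices that the data be smooth, with $f,F$ Lipschitz, $g$ bounded, and $\ell,\Phi$ of polynomial growth. Every policy then leaves a fixed ball with probability at most $\exp(-c/\sigma^2)$. This is $o(\delta)$ in our range of risks, so cutting off the data does not affect the asymptotics.

### B. Stochastic STL Motion Planning Problem

Let $\varphi$ be a negation-free STL formula on $[0,T]$ with continuous predicates and the semantics of [1]. The continuous paths satisfying $\varphi$ form a closed set. Define
$$V(\sigma,\delta)=\inf\{\mathbb EJ:\ \mathbb P(X\models\varphi)\ge1-\delta\},$$
and let $V_0$ be the optimal value without noise.

**Problem 1.** Determine the price of noise $\Pi=V(\sigma,\delta)-V_0$ to leading order, and find policies that attain it.

### C. Regularity of the Nominal Plan

**Assumption 1.** The noise-free problem has a unique optimal input $u^*$, with trajectory $x^*$. This input stays in a compact subset of the interior of $\mathcal U$.

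This assumption has the following consequence.

**(K)** For every $a>0$ there is $\eta>0$ with the following property. If $u$ is $\mathcal U$-valued, $\|u-u^*\|>a$, and its noise-free trajectory is within $\eta$ of a path satisfying $\varphi$, then its noise-free cost is at least $V_0+\eta$.

Otherwise, a sequence of counterexamples would have a feasible weak limit of cost at most $V_0$. That limit is $u^*$. Convergence of the costs then gives convergence of the norms, hence strong convergence, a contradiction.

For a function $h$, write $h^{[0]}=h$ and $h^{[i+1]}=\nabla h^{[i]}\cdot f$. It has *relative degree* $\rho$ on an open set if, on that set, $(\nabla h^{[i]})^{\mathsf T}F=0$ for $i<\rho-1$ and $\beta=(\nabla h^{[\rho-1]})^{\mathsf T}F$ never vanishes.

**Assumption 2 (decoupled contacts).** There are $\varepsilon_0>0$, finitely many disjoint compact intervals $\mathcal K_j\subset(0,T]$, and smooth functions $h_j$, bounded along with each derivative, with the following properties.

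1. A continuous path within $\varepsilon_0$ of $x^*$ satisfies $\varphi$ if and only if it satisfies one prescribed clause for each $j$. That clause is $\square_{\mathcal K_j}(h_j\ge0)$ or $\lozenge_{\mathcal K_j}(h_j\ge0)$.
2. Near $x^*(\mathcal K_j)$, the function $h_j$ has relative degree $\rho_j$ and $g^{\mathsf T}\nabla h_j\ne0$. Also $\rho:=\max_j\rho_j\ge2$.
3. The contact set $I_j=\{t\in\mathcal K_j:h_j(x^*_t)=0\}$ is an *arc* or a *point*. An arc is an interval of positive length and belongs to a $\square$ clause. At a point $t_j$, we require $\rho_j\ge2$ and $|h_j(x^*_t)|\ge c|t-t_j|^2$ on $\mathcal K_j$.

Only the local form of $\varphi$ is restricted, so $\varphi$ may contain disjunctions, until operators and nesting. The assumption excludes simultaneous contacts. It also excludes contacts whose times are tied together, as in a binding dwell requirement $\lozenge\square$.

**Assumption 3 (second-order condition).** There are multiplier measures $\mu_j$ on $I_j$. At a point, $\mu_j$ is a mass $\lambda_j>0$. On an arc, it has a continuous positive density $\lambda_j(t)$ and possibly nonnegative atoms at the endpoints. For every bounded $v$ with $\|v\|\le\varepsilon_0$, ignoring $\mathcal U$, the noise-free trajectory $x$ of $u^*+v$ satisfies
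$$J-\sum_j\int(H_j-CH_j^2)\,d\mu_j\ \ge\ V_0+c\|v\|^2. \tag{2}$$
Here $H_j(t)=h_j(x_t)$ for a $\square$ clause, and $H_j=\max_{t\in\mathcal K_j}h_j(x_t)$ for a $\lozenge$ clause.

This is an augmented-Lagrangian form of the classical second-order sufficient condition with strict complementarity. See [17] for conditions of this kind.

## III. Optimal Cost and Optimal Erosion

Along $x^*$, define the noise intensity, input gain and reserve authority of contact $j$ by
$$s_j=|g^{\mathsf T}\nabla h_j|,\qquad b_j=\beta_j(x^*_t),\qquad \alpha_j=\max_{u\in\mathcal U}b_j(u-u^*_t).$$
Let $k_j=2\rho_j$ for an arc and $k_j=2\rho_j-1$ for a point. Put
$$k=\max_jk_j,\qquad \gamma=\frac{2k}{2k-1},\qquad L=\log\frac1\delta,\qquad m=(\sigma^2L)^{\rho/(2\rho-1)}.$$

### A. The Cost of Typical Noise

**Definition 1.** Let $B$ be a standard scalar Brownian motion. A *follower* on $[0,S]$ is a $B$-adapted process $z$ with paths in the Sobolev space $H^\rho$. Its derivatives of orders $0,\dots,\rho-1$ at time zero are arbitrary deterministic numbers. Put $y=z+B$. Write $\langle y\rangle=\int_0^Sy\,dt$ if $k$ is even and $\langle y\rangle=y_S$ if $k$ is odd. The follower is *feasible* if $\langle y_-\rangle=0$ almost surely. Define
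$$\Psi(S)=\inf_{z\text{ feasible}}\mathbb E\big[\tfrac12\|z^{(\rho)}\|^2+\langle y\rangle\big],\qquad
\Lambda_k=\lim_{S\to\infty}\begin{cases}\Psi(S)/S,&k\text{ even},\\ \Psi(S),&k\text{ odd}.\end{cases}$$

Lemma 3 shows that $\Lambda_k$ exists in $(0,\infty)$. It depends only on $k$. Set
$$\mathcal A=\Lambda_k\,\sigma^\gamma\sum_{j:\,k_j=k}\int_{I_j}\left(\frac{\lambda_j^{2k-2}s_j^{2k}}{|b_j|^2}\right)^{1/(2k-1)}.$$
The integral is with respect to $dt$ on an arc, and means evaluation at $t_j$ for a point.

### B. The Cost of Rare Noise

In time $\theta$, a noise excursion of probability about $\delta$ lowers $h_j$ by $\sigma s_j\sqrt{2L\theta}$. Full input raises it by $\alpha_j\theta^\rho/\rho!$. For $\rho_j=\rho$, the largest difference is
$$\begin{aligned}m_j(t)&=\max_{\theta\ge0}\Big\{\sigma s_j\sqrt{2L\theta}-\frac{\alpha_j\theta^\rho}{\rho!}\Big\}\\
&=\Big(1-\frac1{2\rho}\Big)\Big(\frac{(\rho-1)!}{2\alpha_j}\Big)^{\frac1{2\rho-1}}(2\sigma^2s_j^2L)^{\frac{\rho}{2\rho-1}}.\end{aligned}\tag{3}$$
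Whether this margin is needed depends on the logic of the task.

**Definition 2.** A $\square$ contact is *hard* if, for each $t\in I_j$, no path that stays within $\varepsilon_0$ of $x^*$ on $[0,t]$ and has $h_j(x_t)<0$ satisfies $\varphi$.

A $\lozenge$ contact is *hard* if $t_j=\max\mathcal K_j$, $h_j^{[1]}(x^*_{t_j})>0$, and no path that stays within $\varepsilon_0$ of $x^*$ on $[0,t_j]$ and violates the clause satisfies $\varphi$.

A $\lozenge$ contact is *recoverable* if $t_j$ is interior to $\mathcal K_j$, $\rho_j=2$, and $\alpha_j>-\frac{d^2}{dt^2}h_j(x^*_t)$ at $t_j$.

Thus mandatory obstacles, and mandatory goals entered transversally at their deadline, are hard. A goal grazed before its deadline is recoverable if the input can bend the path into it. Set
$$\mathcal B=\sum_{j\text{ hard},\ \rho_j=\rho}\int m_j\,d\mu_j .$$

### C. Main Result

**Theorem 1.** Let Assumptions 1–3 hold. Let $\sigma\to0$ with
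$$\delta=o(\sigma^\gamma),\qquad \sigma^2L\to0. \tag{4}$$

1. If $m/\sigma^\gamma\to0$, then $\Pi=(1+o(1))\mathcal A$.
2. If $m/\sigma^\gamma\to\infty$ and every contact of degree $\rho$ is hard or recoverable, then $\Pi=\mathcal B+o(m)$.
3. Throughout (4), $\Pi=O(\sigma^\gamma+m)$. This order is exact if some contact of degree $\rho$ is hard.

The proof is completed in Section VI. Assumptions 1–3 and (4) are in force from now on. The first condition in (4) makes it negligible to save cost by abandoning the task with probability $\delta$.

**Corollary 1.** Suppose that a nominal plan satisfies $\varphi$ with every predicate eroded by a radius $R\ge c\sigma\sqrt L$. Suppose also that tracking changes its expected cost by $O(\sigma)$, as it does with fixed gains. Then $(\mathbb EJ-V_0)/\Pi\to\infty$.

*Proof.* We may take $R=c\sigma\sqrt L$. By (K), we may assume that the planned input tends to $u^*$. Every perturbation of the plan of size $R$ satisfies $\varphi$, so $H_j\ge cR$ on $I_j$, with a smaller $c$. Also $H_j\to0$. Hence (2) gives $\mathbb EJ-V_0\ge c\sigma\sqrt L-O(\sigma)$. Finally, $\sigma^\gamma+m=o(\sigma\sqrt L)$. ∎

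## IV. Reduction to Scalar Problems

### A. An Identity for the Cost

Write $v=u-u^*$, $\xi=X-x^*$ and $N_t=\sigma\int_0^tg\,dW$. Let $A_t$ be the Jacobian of $f+Fu^*_t$ at $x^*_t$. Define the costate along $x^*$ by
$$-dp=(A^{\mathsf T}p+\nabla\ell)\,dt-\sum_j\nabla h_j\,d\mu_j,\qquad p_{T+}=\nabla\Phi .$$
It has bounded variation. Hence $M=\int_0^Tp\cdot dN$ satisfies $\mathbb EM=0$ and $|M|\le C\|N\|_\infty$.

**Lemma 1.** We have $u^*=-F(x^*)^{\mathsf T}p$ and
$$J-V_0=M+\tfrac12\|v\|^2+\sum_j\int h_j(X)\,d\mu_j+Q(X,v), \tag{5}$$
where $Q(x^*,0)=0$. Suppose that $|v|,|v'|\le C$. Let $x'$ be the noise-free trajectory of $u^*+v'$, and put $e=\|N\|_\infty+\|\int_0^\cdot(v-v')\|_\infty$. Then
$$\|X-x'\|_\infty\le Ce,\qquad |Q(X,v)-Q(x',v')|\le Ce\,(e+\|v\|+\|v'\|). \tag{6}$$

*Proof.* Let $\mathsf R_\phi=\phi(X)-\phi(x^*)-D\phi(x^*)\xi$, and define
$$Q=\mathsf R_\Phi(T)+\int_0^T\big[\mathsf R_\ell+p\cdot\mathsf R_{f+Fu^*_t}+p\cdot(F(X)-F(x^*))v\big]dt-\sum_j\int\mathsf R_{h_j}d\mu_j .$$
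Expanding $J$ and integrating $p\cdot\xi$ by parts gives (5) with the extra term $\int(u^*+F(x^*)^{\mathsf T}p)\cdot v\,dt$. Without noise, $Q$ and $H_j^2$ are $O(\|v\|^2)$, and $H_j\ge h_j(x)$ on $I_j$. So (2) bounds this linear term below by $-C\|v\|^2$, and it must vanish.

For the first bound in (6), integrate $\int F(x')(v-v')$ by parts and apply Gronwall's inequality. Each remainder $\mathsf R$ then changes by at most $Ce(e+\|v'\|)$. The remaining term of $Q$ changes by
$$\int p\cdot(F(X)-F(x'))v\,dt+\int p\cdot(F(x')-F(x^*))(v-v')\,dt .$$
The first integral is $O(e\|v\|)$. In the second, the coefficient of $v-v'$ has supremum and total variation $O(\|v'\|)$, so that integral is $O(e\|v'\|)$. ∎

We use this version of $u^*$. It has bounded variation. It is continuous near $\mathcal K_j$ when $\rho_j\ge2$, because $F^{\mathsf T}\nabla h_j=0$ there.

### B. Normal Form at a Contact

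Choose disjoint compact intervals $O_j$, each a neighborhood of $\mathcal K_j$ in $[0,T]$. After shrinking them and $\varepsilon_0$, item 2 of Assumption 2 holds within $\varepsilon_0$ of $x^*(O_j)$. We drop the index $j$ when one contact is considered. On $O_j$, define
$$y_t=h(X_t)-h(x^*_t),\qquad \nu_t=\beta(X_t)v_t+D(t,X_t),$$
$$D(t,x)=(h^{[\rho_j]}+\beta u^*_t)(x)-(h^{[\rho_j]}+\beta u^*_t)(x^*_t).$$
Let $\mathsf I$ denote integration from the left end of $O_j$. Let $N^i$ be the sum of the stochastic integral and the second-order term in Itô's formula for $h^{[i]}(X)$, started at that end. As long as $|\xi|\le\varepsilon_0$,
$$y=P+\mathsf I^{\rho_j}\nu+Z,\qquad Z=\sum_{i<\rho_j}\mathsf I^iN^i. \tag{7}$$
Here $P$ is a polynomial of degree below $\rho_j$. Its coefficients are bounded by $C|\xi|$, evaluated at the left end.

Extend the processes $N,N^i,Z$ by zero to earlier times and as constants to later times. Under every policy, the Burkholder–Davis–Gundy inequality shows that each of them satisfies
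$$\Big\|\sup_{t\le t''\le t'}|Z_{t''}-Z_t|\Big\|_{L^q}\le C\sigma\sqrt{q(t'-t)},\qquad q\ge2. \tag{8}$$
This has two consequences. By Kolmogorov's criterion, the maximum $\Gamma$ of their $2/5$-Hölder norms satisfies $\|\Gamma\|_{L^q}\le C_q\sigma$. Next, let $\mathcal H(L')$ be the event that all of them obey
$$|Z_t-Z_{t'}|\le C_0\sigma\sqrt{L'\max(|t-t'|,\sigma^2)}\quad\text{for all }t,t'. \tag{9}$$
A union bound over pairs of points of a grid of mesh $\sigma^2$ gives a constant $C_0$ such that $\mathbb P(\mathcal H(L')^c)\le\exp(-2L')$ whenever $L'\ge\log(1/\sigma)$.

### C. Causal Smoothing of the Noise

Fix three smooth functions:

- a probability density $\omega$ supported in $[1/2,1]$, with rescalings $\omega_\tau=\tau^{-1}\omega(\cdot/\tau)$;
- a threshold $\chi$ with $\chi(x)=0$ for $|x|\le1/2$, $\chi(x)=x$ for $|x|\ge1$, and $|\chi(x)-x|\le1$;
- a bump $\kappa$ that equals one on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$.

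Given a radius $r$, a base time $\tau$ and a depth $n$, put
$$\tau_i=2^{-i}\tau,\qquad \Delta_i=(\omega_{\tau_i}-\omega_{\tau_{i-1}})*Z,\qquad r_i=\frac r{24}\big(2^{-i/4}+2^{-(n-i)/4}\big).$$
The *smoother* is
$$\mathcal SZ=\omega_\tau*Z+\mathcal T,\qquad \mathcal T=\sum_{i=1}^nr_i\,\chi(\Delta_i/r_i).$$
Its fast levels act only on unusually large increments. For a point contact and $d>0$, we also use
$$Z^{\langle d\rangle}_t=\sum_{i\ge0}\kappa\Big(\frac{t-t_j}{2^id}\Big)\big(Z_{t_j-2^id}-Z_{t_j-2^{i+1}d}\big).$$
This process is adapted and equals $Z_{t_j-d}$ for $|t-t_j|\le d/4$.

**Lemma 2.** Let $Z$ be continuous and adapted, vanish before some time, and satisfy (8). Assume $R=r/(\sigma\sqrt\tau)\ge1$, and let $1\le q\le\rho$.

(a) Always $|\mathcal SZ-\omega_{\tau_n}*Z|\le r/2$. Uniformly in $n$ and $t$,
$$\|(\omega_\tau*Z)^{(q)}_t\|_{L^4}\le C\sigma\tau^{1/2-q},\qquad \|\mathcal T^{(q)}_t\|_{L^4}\le C\sigma\tau^{1/2-q}\exp(-cR^2).$$
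The second estimate also holds for $q=0$.

(b) Let $n\ge0$ be least with $C_0\sigma\sqrt{L'\tau_n}\le r/2$, and assume $\tau_n\ge\sigma^2$. On paths obeying (9),
$$|\mathcal SZ-Z|\le r,\qquad |(\mathcal SZ)^{(q)}|\le Cr\big(\tau^{-1}+\sigma^2L'/r^2\big)^q .$$

(c) For $q\ge2$, $\mathbb E\|(Z^{\langle d\rangle})^{(q)}\|^2\le C\sigma^2d^{2-2q}$. For $d\ge\sigma^2$, on paths obeying (9),
$$|(Z^{\langle d\rangle})^{(q)}|\le C\sigma\sqrt{L'}\,d^{1/2-q},\qquad |Z_t-Z_t^{\langle d\rangle}|\le C\sigma\sqrt{L'\max(d,|t-t_j|)} .$$

*Proof.* (a) The first claim follows from $\sum r_i\le r/2$. A kernel of integral zero acts only on increments. So (8) gives the bound for $\omega_\tau*Z$, and shows that $\Delta_i^{(q)}$ is sub-Gaussian with scale $C\sigma\tau_i^{1/2-q}$, including for $q=0$.

The $q$th derivative of level $i$ is a sum of terms
$$r_i^{1-l}\chi^{(l)}(\Delta_i/r_i)\prod_{a=1}^l\Delta_i^{(q_a)},\qquad q_a\ge1,\quad\sum_a q_a=q. \tag{10}$$
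The level and its derivatives vanish unless $|\Delta_i|>r_i/2$. That event has probability at most $C\exp(-cR^22^{i/2})$. Hölder's inequality bounds the $L^4$ norm by $C\sigma\tau_i^{1/2-q}\exp(-cR^22^{i/2})$, and we sum over $i$.

(b) The error bound follows from (a) and (9). Also $|\Delta_i^{(q)}|\le Cr2^{(n-i)/2}\tau_i^{-q}$. Therefore (10) is at most $Cr\tau_n^{-q}2^{-(n-i)(q+1)/4}$, which is summable. The base term is at most $Cr\tau_n^{-q}$. Finally, $\tau_n\ge c\min(\tau,r^2/(\sigma^2L'))$.

(c) Term $i$ has amplitude $C\sigma\sqrt{2^id}$ in $L^2$, and amplitude $C\sigma\sqrt{L'2^id}$ under (9). The derivative bounds are geometric sums. For the last bound, telescope the terms with $2^id\ge4|t-t_j|$ and bound the others by their amplitudes. ∎

We call $z=r-\mathcal SZ$ a *guard*, because $0\le z+Z\le2r$ in case (b). We also allow $n=\infty$, omitting the second summand of $r_i$. The series then converges by (a), and these inequalities hold almost surely.

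### D. The Scalar Problem

Let $\Psi_K(S)$ be the infimum, over all followers, of
$$\mathbb E\min\big\{K,\ \tfrac12\|z^{(\rho)}\|^2+\langle y_+\rangle+K\langle y_-\rangle\big\}. \tag{11}$$

**Lemma 3.** (a) The limit $\Lambda_k$ exists in $(0,\infty)$.

(b) $\Psi_K(S)\uparrow\Psi(S)$ as $K\to\infty$.

(c) For even $k$ and $S\to\infty$, there are feasible followers of cost $\Lambda_kS+o(S)$ with $y\le2$ on $[0,1]\cup[S-1,S]$.

*Proof.* (a) Let $z^\circ$ be the guard of $B$ with $\sigma=r=\tau=1$ and $n=\infty$. It shows that $\Psi(S)\le CS$ for even $k$.

For odd $k$, take $-B^{\langle1\rangle}$ centered at $S$. Add $\kappa(t-S)$ times the guard of the increment of $B$ after $S-1$. Lemma 2 gives $\Psi(S)\le C$.

Conditioning at an intermediate time shows that $\Psi$ is superadditive for even $k$ and nondecreasing for odd $k$. So the limits exist and are suprema. If $\Psi(1)=0$, a minimizing sequence has $z-\mathbb Ez\to0$ and $\mathbb E\langle|y|\rangle\to0$. Since $B=(y-\mathbb Ey)-(z-\mathbb Ez)$, this forces $\mathbb E\langle|B|\rangle=0$, which is false.

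(b) Take $z_n$ within $2^{-n}$ of optimal for $K=2^n$. Let $E_n$ be the event that its untruncated cost is below $K$. Then $\mathbb P(E_n^c)\le C_S2^{-n}$.

For odd $k$, replace the initial Taylor polynomial of $z_n$ by its value at $S$. This changes neither $z_n(S)$ nor $z_n^{(\rho)}$. For either parity, the cost and $\|B\|_\infty$ are both bounded on an event of positive probability. So the deterministic initial polynomials are bounded, and we may assume that they converge.

The processes $1_{E_n}z_n^{(\rho)}$ are bounded in $L^2(\Omega\times[0,S])$. By Mazur's lemma, suitable convex combinations of tails of this sequence converge almost surely in $L^2[0,S]$. By Borel–Cantelli, the indicators are eventually one. The same combinations of the $z_n$ therefore converge almost surely in $H^\rho$ to a follower $z$. Convexity and Fatou's lemma give, for every $K_0$,
$$\mathbb E\big[\tfrac12\|z^{(\rho)}\|^2+\langle y_+\rangle+K_0\langle y_-\rangle\big]\le\lim_K\Psi_K(S).$$
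Thus $z$ is feasible and $\Psi\le\lim\Psi_K$. The reverse inequality is immediate.

(c) Let $z$ be within $1$ of optimal on $[0,S]$, with random cost $\mathsf C$. Given $\varepsilon$, choose $S_0$ and $K$ with $\Psi_K(S_0)\ge(\Lambda_k-\varepsilon)S_0$. Applying this bound to consecutive blocks of length $S_0$ gives
$$\mathbb E(\mathsf C-KS/S_0)_+\le\Lambda_kS+1-(\Lambda_k-\varepsilon)(S-S_0).$$
Hence $\mathsf C/S$ is uniformly integrable along any sequence $S\to\infty$.

Put $\zeta=z-z^\circ$. Take a cutoff $\vartheta$, with values in $[0,1]$, that vanishes on the two end intervals, equals one on $[\varepsilon S,(1-\varepsilon)S]$, and has $|\vartheta^{(i)}|\le C(\varepsilon S)^{-i}$. The follower $z^\circ+\vartheta\zeta$ is feasible and has the required end behavior. If derivatives of $\vartheta$ are ignored, convexity bounds its cost by $\Psi(S)+1+C\varepsilon S$. By (1), rescaled to $[0,S]$, the ignored terms have squared norm at most
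$$\varepsilon\|\zeta^{(\rho)}\|^2+C_\varepsilon\Xi,\qquad \Xi=S^{-2\rho-1}\|\zeta\|_1^2 .$$

Since $\mathbb E\|\zeta\|_1\le CS$, we have $\Xi/S\to0$ in probability. The process $\zeta-\mathbb E\zeta$ has zero initial derivatives, so $\Xi\le C(\|\zeta^{(\rho)}\|^2+S)$. After division by $S$, this bound is uniformly integrable, by the first paragraph and the $L^4$ estimate for $z^\circ$. Thus $\mathbb E\Xi=o(S)$. Let $\varepsilon\to0$. ∎

## V. A Tight Lower Bound on the Cost

We first show that the excess cost of an efficient policy controls a scalar cost at every contact. This includes policies that exploit the free timing of a $\lozenge$ clause. Write $I_j^w=I_j$ for an arc and $I_j^w=[t_j-w,t_j+w]\cap[0,T]$ for a point.

**Proposition 1.** Let $\sigma^\gamma\le r\to0$, and consider feasible policies with $\mathbb EJ-V_0\le Cr$. There are numbers $w\to0$ with $w\ge1/\log(1/\sigma)$, events $\mathcal G$ with $\mathbb P(\mathcal G)\to1$, and variables $G_j\ge0$ with the following properties. The variable $G_j$ is zero for a $\square$ clause and $\mathcal F_{t_j-w}$-measurable for a $\lozenge$ clause. With $Y_j=y_j+G_j$,
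$$\mathbb EJ-V_0\ge\mathbb E\Big[1_{\mathcal G}\sum_j\Big(\int_{I_j^w}\frac{\nu_j^2}{2|b_j|^2}dt+\int|Y_j|\,d\mu_j\Big)\Big]-o(r), \tag{12}$$
$$\mathbb E\Big[1_{\mathcal G}\int(Y_j)_-\,d\mu_j\Big]=o(r),\qquad \mathbb E\big[1_{\mathcal G}(\|v\|^2+\|\xi\|_\infty^2)\big]=O(r). \tag{13}$$

*Proof.* *Step 1: localization.* Let
$$\mathcal G=\{X\models\varphi,\ \Gamma\le\sqrt\sigma,\ \|v\|\le w^2\}.$$
If $w\to0$ slowly enough, (K) gives $J-V_0-M\ge\sqrt r$ whenever only the third condition fails. The first two fail with probability $o(r)$, and always $J-V_0-M\ge-C-C\Gamma$. Hence
$$\mathbb E[1_{\mathcal G^c}(J-V_0-M)]\ge\sqrt r\,\mathbb P(\mathcal G^c)-o(r). \tag{14}$$
We now work on $\mathcal G$, where $\|\xi\|_\infty\le Cw^2$.

*Step 2: removing the local input.* Put $v''=b^{\mathsf T}\nu/|b|^2$ on each arc, $v''=v$ on $I_j^w$ for each point, and $v''=0$ elsewhere. Let $v'=v-v''$, with $x'$ and $e$ as in Lemma 1. Then $v'$ is bounded and $\|v'\|\le Cw^2$.

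For a $\lozenge$ clause, set $G_j=\max_{\mathcal K_j}h(x')-h(x'_{t_j})$. Since $\rho_j\ge2$, the function $h(x')-h(x^*)$ has Lipschitz constant $C\|v'\|$ on $\mathcal K_j$. The quadratic separation in Assumption 2 then places the maximizer within $Cw^2$ of $t_j$. Since $v'=0$ on $I_j^w$, the variable $G_j$ agrees on $\mathcal G$ with an $\mathcal F_{t_j-w}$-measurable one.

*Step 3: error terms.* Let
$$\mathcal D=\|v'\|^2+\|v''\|^2+\sum_j\int|Y_j|\,d\mu_j .$$
Call a quantity *negligible* if, for every $\varepsilon>0$ and all small $\sigma$, its modulus on $\mathcal G$ is at most $\varepsilon\mathcal D+C_\varepsilon\Gamma^{5/4}$. Note that $\mathbb E\Gamma^{5/4}=o(r)$, because $\gamma\le6/5$. The following quantities are negligible.

- *The square $e^2$.* On a point window, $|\int v''|\le\sqrt{2w}\|v''\|$. On an arc, integration by parts gives $\sup|\int v''|\le C\sup|\int\nu|$. Applying (1) to $y-Z$ on the arc gives $\sup|\int\nu|\le\varepsilon\|\nu\|+C_\varepsilon(\|y\|_1+\Gamma)$. Finally, $\|y\|_1^2\le C\|\xi\|_\infty\mathcal D$. It follows that $\|\xi\|_\infty^2\le C(\mathcal D+\Gamma^{5/4})$, and that $Q(X,v)-Q(x',v')$ is negligible.

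- *The cross term $\int v'\cdot v''$.* On an arc, $bv'=-D(t,X)+O(|\xi||v|)$. Replacing $X$ by $x'$ in $D$ changes the integral by $O(e\|v''\|)$. The function $D(t,x')/|b|^2$ has supremum and total variation $O(\|v'\|)$. Integration by parts and the bound on $\int\nu$ finish the estimate.

- *The integral $\int H_j(x')^2d\mu_j$.* Indeed, $|H_j(x')-Y_j|\le Ce$ and $|Y_j|\le Cw^2$.

- *The negative part $(Y_j)_-$.* It vanishes on $I_j$ for a $\square$ clause. For a $\lozenge$ clause, choose $t'\in\mathcal K_j$ with $h(X_{t'})\ge0$, and put $d=|t'-t_j|$. Then
$$cd^2\le y_{t'}\le Y_j+C\|\xi\|_\infty d+\Gamma d^{2/5},$$
so $d^2\le C(\mathcal D+\Gamma^{5/4})$. Moreover,
$$Y_j\ge h(X_{t_j})-h(X_{t'})+h(x'_{t'})-h(x'_{t_j})\ge-Ced-\Gamma d^{2/5}.$$
Young's inequality proves the claim.

*Step 4: conclusion.* Apply (2) and (5) to $v'$, and then (5) to $v$. Up to negligible terms, on $\mathcal G$,
$$J-V_0-M\ge c\|v'\|^2+\tfrac12\|v''\|^2+\sum_j\int|Y_j|\,d\mu_j .$$
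Together with (14), this gives $\mathbb E[1_{\mathcal G}\mathcal D]=O(r)$ and $\mathbb P(\mathcal G)\to1$. Negligible terms therefore have expectation $o(r)$ on $\mathcal G$. On arcs, $|v''|=|\nu|/|b|$. On point windows, $\|\nu-bv''\|\le C\sqrt w\|\xi\|_\infty$. This proves (12) and (13). ∎

**Theorem 2.** (a) $\Pi\ge(1-o(1))\mathcal A$.

(b) If $m\ge\sigma^\gamma$, then $\Pi\ge\mathcal B-o(m)$. Moreover, every feasible policy with excess cost at most $Cm$ satisfies $h_j(X_t)\ge m_j(t)-o_{\mathbb P}(m)$ at each time $t\in I_j$ of each hard contact of degree $\rho$.

*Proof.* We need only consider policies covered by Proposition 1, with $r=\sigma^\gamma$ in (a) and $r=m$ in (b).

(a) Fix $S$ and $K$. For a contact with $k_j=k$, put
$$\tau=\Big(\frac{\sigma s}{\lambda|b|^2}\Big)^{2/(2k-1)},\qquad a=\sigma s\sqrt\tau,\qquad \mathbf n=\frac{g^{\mathsf T}\nabla h}{s}, \tag{15}$$
evaluated along $x^*$. Fill an arc with consecutive blocks $[t_0,t_0+S\tau]$, freezing the coefficients at $t_0$. For a point, use one block ending at $t_j$ and freeze them at $t_j$. On a block,
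$$B_\theta=\tau^{-1/2}\,\mathbf n\cdot(W_{t_0+\tau\theta}-W_{t_0})$$
is a Brownian motion. Since $\|\xi\|_\infty\to0$ in probability, Doob's inequality gives, uniformly over the blocks,
$$\mathbb E\sup_{\theta\le S}|Z_{t_0+\tau\theta}-Z_{t_0}-aB_\theta|^2=o(a^2). \tag{16}$$

Condition on $\mathcal F_{t_0}$ and on the increments of $W$ orthogonal to $\mathbf n$. Then $(P+\mathsf I^\rho\nu+Z_{t_0}+G_j)/a$, in rescaled time, is a follower. The choice (15) gives the energy and margin terms in (12) the same scale factor. That factor is $\lambda a$ at a point and $\lambda a\tau$ on an arc.

By (13), adding the penalty $K\int Y_-\,d\mu$ changes (12) by $o(r)$. The integrand of (11) is bounded and Lipschitz in $y$ for the uniform norm. Hence each block contributes at least its scale factor times $\Psi_K(S)-o(1)$. Now
$$\lambda a=\sigma^\gamma(\lambda^{2k-2}s^{2k}/|b|^2)^{1/(2k-1)}.$$
Sum over the blocks, and let $\sigma\to0$, then $K\to\infty$, then $S\to\infty$. Lemma 3 gives (a).

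(b) Fix a hard contact of degree $\rho$, a time $t\in I_j$, and $\varepsilon>0$. For a small constant $\varepsilon_1$, let
$$\mathcal V=\{\sup_{[0,t]}|\xi|\le\varepsilon_1,\ y_t\le-\varepsilon m\}.$$
We claim that $\mathbb P(\mathcal V)\le2\delta$. For a $\square$ clause this follows from hardness.

For a $\lozenge$ clause, a successful path in $\mathcal V$ has $h(X_{t-d})\ge0$ for some $0\le d\le C\sqrt{\varepsilon_1}$. The drift $h^{[1]}(X)$ is at least $c$ on $[t-d,t]$. On $\mathcal H(L)$ we then have
$$y_t\ge cd-C_0\sigma\sqrt{L\max(d,\sigma^2)}\ge-C\sigma^2L=-o(m),$$
which contradicts $\mathcal V$. This proves the claim.

Let $\theta_*\asymp m^{1/\rho}$ be the maximizer in (3), and put $t_0=t-\theta_*$. By (7), as long as $|\xi|\le\varepsilon_0$,
$$y_t=\bar y+\int_{t_0}^t\frac{(t-t')^{\rho-1}}{(\rho-1)!}\nu_{t'}\,dt'+Z_t-Z_{t_0}, \tag{17}$$
where $\bar y$ is $\mathcal F_{t_0}$-measurable. By (13), the integral is $O_{\mathbb P}(\theta_*^{\rho-1/2}\sqrt m)$. This is $o_{\mathbb P}(m)$ because $\rho\ge2$. The noise increment is $O_{\mathbb P}(m/\sqrt L)$. Thus $y_t=\bar y+o_{\mathbb P}(m)$.

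Let $\mathbb Q$ give $W$ the drift $-(1-\eta)\sqrt{2L/\theta_*}\,\mathbf n$ on $[t_0,t]$, with $\mathbf n$ evaluated at $t$ and $\eta>0$ small. By Girsanov's theorem, $\log(d\mathbb Q/d\mathbb P)=(1-\eta)^2L+O_{\mathbb Q}(\sqrt L)$. Therefore
$$\mathbb Q(\mathcal V)\le2\delta\exp((1-\eta)L)+o(1)\to0 .$$
The two measures agree on $\mathcal F_{t_0}$, and $X$ moves by $o_{\mathbb Q}(1)$ on $[t_0,t]$. Hence $\sup_{[0,t]}|\xi|=o_{\mathbb Q}(1)$, and $\nu\le\alpha_j(t)+o_{\mathbb Q}(1)$ on $[t_0,t]$. Also
$$Z_t-Z_{t_0}=-(1-\eta)\sigma s\sqrt{2L\theta_*}+o_{\mathbb Q}(m).$$
So (17) gives $y_t\le\bar y-m_j(t)+C\eta m+o_{\mathbb Q}(m)$. For $C\eta\le\varepsilon$, it follows that
$$\mathbb P\big(\bar y\le m_j(t)-3\varepsilon m\big)\le\mathbb Q(\mathcal V)+o(1)\to0 .$$
This proves the statement about margins. Since $Y_j\ge y_j$, Fatou's lemma in (12) gives the cost bound. ∎

## VI. Feedback Motion Planning with Optimal Margins

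### A. From Scalar Commands to a Policy

A *command* $z_j$ is an adapted $H^{\rho_j}$ process on $O_j$ whose derivatives of orders below $\rho_j$ vanish at the left end. Let $\vartheta_j$ be a fixed smooth cutoff that vanishes near the left end and equals one from a time before $\mathcal K_j$ onward. Choose a Lipschitz direction $d_j(t)$ with $b_jd_j=1$. On $O_j$, use
$$v=d_j\,\frac{(z_j-\vartheta_jP)^{(\rho_j)}-D(t,X)}{\max(\beta(X)d_j,\,1/2)}, \tag{18}$$
and use $v=0$ elsewhere. Project $u^*+v$ onto $\mathcal U$ if necessary.

Our commands depend on $X$ through the history of $Z$ with a positive delay, except for one switch at a stopping time. The closed loop can therefore be solved on successive time intervals, and it defines a policy.

**Proposition 2.** Let $\sigma^\gamma\le r\to0$. Suppose that:

(C1) On $\mathcal H(L)$, the input $u^*+d_jz_j^{(\rho_j)}$ stays in a fixed compact subset of $\operatorname{int}\mathcal U$, and $\|z_j\|_\infty=o(1)$ uniformly.

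Then $\|\xi\|_\infty=o(1)$ uniformly on $\mathcal H(L)$. Suppose also that an event $\mathcal E\subset\mathcal H(L)$ of probability at least $1-\delta$ has these properties:

(C2) On $\mathcal E$, the signal $h_j(x^*)+z_j+Z_j$ meets the sign requirement of clause $j$.

(C3) $\mathbb E[1_{\mathcal E}\|z_j^{(\rho_j)}\|^2]=O(r)$ and $\mathbb E[1_{\mathcal E}\|z_j\|^2]=o(r)$.

Then the policy is feasible, and
$$\mathbb EJ-V_0\le\sum_j\mathbb E\Big[1_{\mathcal E}\Big(\tfrac12\|d_jz_j^{(\rho_j)}\|^2+\int(z_j+Z_j)\,d\mu_j\Big)\Big]+o(r). \tag{19}$$

*Proof.* Work on $\mathcal H(L)$. Until $|\xi|$ reaches a small constant, the projection and the maximum in (18) are inactive, and
$$v_t=\sum_jd_jz_j^{(\rho_j)}+O\big(\sup_{[0,t]}|\xi|\big).$$
Put $\zeta=\|N\|_\infty+\sum_j\|z_j^{(\rho_j-1)}\|_\infty$. Integration by parts and Gronwall's inequality give $|\xi|\le C\zeta$ up to that time. By (1) and (C1), $\zeta=o(1)$, so the constant is never reached.

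Now (7) gives $y_j=z_j+Z_j$ on $\mathcal K_j$. Thus $X\models\varphi$ on $\mathcal E$. By (1) and (C3), $\mathbb E[1_{\mathcal E}\zeta^2]=o(r)$. Apply (5) and (6) with $v'=0$, for which $e\le C\zeta$. The complement of $\mathcal E$ contributes $O(\delta+\sigma\sqrt\delta)=o(r)$ to $\mathbb E(J-V_0-M)$. This gives (19). ∎

In the constructions below, each smoother has the depth of Lemma 2(b), with $L'=L$ unless stated otherwise. In every case $\tau_n\gg\sigma^2$.

### B. A Policy for Typical Noise

**Theorem 3.** If $m=o(\sigma^\gamma)$, then $\Pi\le(1+o(1))\mathcal A$.

*Proof.* Put $r=\sigma^\gamma$ and $\tau_0=r^2/\sigma^2$, so that $r=\tau_0^k=\sigma^2\tau_0^{1-k}$. Take $d_j=b_j^{\mathsf T}/|b_j|^2$ and $\mathcal E=\mathcal H(L)$. The hypothesis says that
$$r(L/\tau_0)^\rho=(m/r)^{2\rho-1}\to0 .$$
By Lemma 2, each command below and its derivatives through order $\rho_j$ are therefore $o(1)$ on $\mathcal E$. This gives (C1), and hence also (16). Each command has $\mathbb E\|z_j\|^2=O(\sigma^2+r\tau_0)$. It remains to check (C2) and to estimate (19).

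Fix a small $\varepsilon>0$. The other parameters are chosen next, then $\sigma\to0$, and finally $\varepsilon\to0$. Let $\vartheta^w$ equal one within $w$ of $I_j$ and vanish beyond distance $2w$, where $w$ is now a small constant. For a $\square$ clause, $h(x^*)\ge c_w$ on the rest of $\mathcal K_j$, so the sign needs checking only where $\vartheta^w=1$. Derivatives of this cutoff contribute $o(r)$ to the energy.

*Case 1: $k_j<k$.* Use $\vartheta^w$ times the guard of radius $\varepsilon r$ and base time $\varepsilon^2\tau_0$. Its margin costs at most $C\varepsilon r$. Its energy per unit time is at most $C_\varepsilon\sigma^2\tau_0^{1-2\rho_j}$. This is $o(r)$ on an arc. At a point, $2\rho_j\le k$, so the total energy is at most $C_\varepsilon wr+o(r)$. Choose $w$ small.

*Case 2: an arc with $k_j=k$.* Fill the arc from the left with the blocks defined by (15). Leave a final gap of length between $\tau_0$ and $CS\tau_0$. On each block, run the follower of Lemma 3(c), with path $\hat y=\hat z+B$. Put $y^\flat=a\min(\hat y,K)$ on the blocks and $y^\flat=0$ elsewhere. Use
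$$z=\vartheta^w\big(\omega_{\varepsilon\tau_0}*y^\flat+\varepsilon^{1/4}r-\mathcal SZ\big),$$
where $\mathcal S$ has radius $\varepsilon^{1/4}r$ and base time $\varepsilon\tau_0$. On $\mathcal E$, where $\vartheta^w=1$,
$$0\le z+Z\le\omega_{\varepsilon\tau_0}*y^\flat+2\varepsilon^{1/4}r .$$
This proves (C2). The convolution vanishes at both ends of the arc, so the atoms of $\mu_j$ cost at most $C\varepsilon^{1/4}r$.

Apart from the cutoff,
$$z^{(\rho)}=\omega_{\varepsilon\tau_0}^{(\rho)}*(y^\flat-Z)-\mathcal T^{(\rho)}.$$
The last term has mean square at most $Cr\varepsilon^{1-2\rho}\exp(-c/\sqrt\varepsilon)$. Inside a block, (16) gives
$$y^\flat-Z=\text{const}+a\hat z-a(\hat y-K)_++o_{L^2}(a).$$
Convolution does not increase the energy of $\hat z$, and $(\hat y-K)_+\to0$ in $L^2$ as $K\to\infty$.

Near a junction of blocks, $y^\flat\le Cr$. Each junction therefore costs at most $C_\varepsilon r\tau_0$, for a total of $C_\varepsilon r/S$. The region outside the blocks costs at most $C_\varepsilon wr+o(r)$. Choose $w$ small, $S$ large, and then $K$ large. The cost divided by $r$ approaches this arc's term in $\mathcal A/r$.

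*Case 3: a point with $k_j=k$.* Use (15) and the time $\theta=(t-t_j)/\tau$. Take a feasible follower $\hat z$ on $[-S,0]$ with cost at most $\Lambda_k+\varepsilon$ and a constant initial polynomial. Define $\hat z_1$ to be that constant for $\theta\le-S$, and to satisfy
$$\hat z_1^{(\rho)}=\hat z^{(\rho)}\,1\{\theta\le-\eta,\ |\hat z^{(\rho)}|\le K\}$$
afterwards. The value $\hat z_1(0)$ is known at time $-\eta$. So is the deficit
$$\mathsf d=\big(a\hat z_1(0)+Z_{t_j-\eta\tau}-Z_{t_j-S\tau}+\varepsilon r\big)_- .$$
Let $\tilde Z$ be the increment of $Z$ after $t_j-\eta\tau$. Use
$$z=\vartheta_j\,(a\hat z_1+3\varepsilon r)-Z^{\langle S\tau\rangle}+\kappa(\theta/\eta)\,(\mathsf d-\mathcal S\tilde Z),$$
where $\mathcal S$ has radius $\varepsilon r$ and base time $4\eta\tau$.

Choose a constant $\eta_1\le\eta/4$ so small that $a\hat z_1$ varies by at most $\varepsilon r$ on $|\theta|\le\eta_1$. On $\mathcal E$, the definition of $\mathsf d$ gives $z+Z\ge0$ there. At distance $x\ge\eta_1\tau$ from $t_j$, Lemma 2 gives
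$$|z+Z|=O\big(\sigma\sqrt{Lx}+r(x/\tau)^{\rho-1}\big)=o(x^2).$$
Here we used $r\asymp\tau^{2\rho-1}$ and $\sigma^2L\le r^{3/2}=o(\tau^3)$. Assumption 2 now gives (C2).

We estimate the corrections to the follower's cost. The term $Z^{\langle S\tau\rangle}$ has energy at most $CrS^{2-2\rho}$. The base term of $\mathcal S\tilde Z$ vanishes on the support of the bump, so the smoother has energy at most $Cr\eta^{2-2\rho}\exp(-c\varepsilon^2/\eta)$. The deficit has energy at most $Cr\eta^{1-2\rho}\mathbb E(\mathsf d/a)^2$. Feasibility of $\hat z$ and (16) give
$$\mathsf d/a\le|\hat z(0)-\hat z_1(0)|+\big(|B_0-B_{-\eta}|-\varepsilon r/a\big)_++o_{L^2}(1).$$
By Cauchy–Schwarz,
$$\limsup_{K\to\infty}\mathbb E|\hat z(0)-\hat z_1(0)|^2\le C\eta^{2\rho-1}\,\mathbb E\int_{-\eta}^0|\hat z^{(\rho)}|^2d\theta .$$
Choose $S$ large, then $\eta$ small, then $K$ large. All three energies and $\mathbb E\mathsf d$ become arbitrarily small multiples of $r$. The expected margin is at most $a\mathbb E\hat z_1(0)+\mathbb E\mathsf d+4\varepsilon r+o(r)$. The cost is therefore at most $\lambda a\Lambda_k+C\varepsilon r+o(r)$.

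Summing the three cases in (19) proves the theorem. ∎

### C. A Policy for Rare Noise

For smaller risks we hold the margin (3) and reject ordinary noise with a cheap guard. If an unusual increment occurs, we apply almost full input for a short time.

**Theorem 4.** If $m/\sigma^\gamma\to\infty$, then $\Pi\le\sum_j\int m_j\,d\mu_j+o(m)$. The sum is over the contacts of degree $\rho$ that are not recoverable.

*Proof.* Put $r=m$ and $\bar\tau=m^{1/\rho}$, so that $\sigma\sqrt{L\bar\tau}=m$. Since $\gamma(2-1/\rho)<2$, the hypothesis forces $L\ge\sigma^{-c}$. Fix a small $\varepsilon$. Let $\tau=\min(\varepsilon^2m^2/\sigma^2,c_1)$, where $c_1$ is a small constant. Then $\tau/\bar\tau\to\infty$.

*Step 1: a cheap guard.* Let $\mathcal S$ have radius $\varepsilon m$, base time $\tau$, and the depth for some $L'\in\{\varepsilon^2L,L\}$. Define
$$z^{g}=\begin{cases}\vartheta_j(\varepsilon m-\mathcal SZ)&\text{on an arc},\\ \varepsilon m\vartheta_j-Z^{\langle\tau\rangle}-\kappa((t-t_j)/\tau)\,\mathcal S\tilde Z&\text{at a point},\end{cases}$$
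where $\tilde Z$ is the increment of $Z$ after $t_j-\tau$. By Lemma 2, the expected energy is $O(\sigma^2\tau^{1-k})=o(m)$, and $\mathbb E\|z^g\|^2=o(m)$. On paths obeying (9),
$$|(z^g)^{(q)}|\le C\varepsilon m\Big(\frac{L'}{\varepsilon^2L\bar\tau}\Big)^q,\qquad1\le q\le\rho_j. \tag{20}$$
On these paths, $0\le z^g+Z\le2\varepsilon m$ on $\mathcal K_j$ for an arc, and within $\tau/4$ of $t_j$ for a point. At larger distances $x$ from $t_j$, we have $|z^g+Z|\le C\sigma\sqrt{Lx}=o(x^2)$. So the guard meets the clause.

If $\rho_j<\rho$, use $z_j=z^g$ with $L'=L$ and $d_j=b_j^{\mathsf T}/|b_j|^2$. Its input is $o(1)$ by (20), and its cost is at most $C\varepsilon m+o(m)$.

*Step 2: the alarm.* Let $\rho_j=\rho$. Let $t_a$ be the first time at which $Z$ ceases to obey (9) with $L'=\varepsilon^2L$. An alarm occurs with probability at most $\exp(-2\varepsilon^2L)=o(m)$.

Build $z^g$ from the stopped process $Z_{\cdot\wedge t_a}$, with $L'=\varepsilon^2L$. This process satisfies (8) and always obeys (9). Hence the conclusions of Step 1 always hold for it, and $|(z^g)^{(\rho)}|\le C\varepsilon$. It remains to handle $Z^e=Z-Z_{\cdot\wedge t_a}$.

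Write $x=t-t_a$. Let $\zeta$ have zero initial derivatives, with
$$\zeta^{(\rho)}(x)=(\alpha_j(t_a)-C_1\varepsilon)\,1\{0\le x\le K\bar\tau\}.$$
The constants $K$ and $C_1$ are large and independent of $\varepsilon$. Also put
$$\hat\zeta=C_0m/\sqrt\varepsilon-\omega_{\bar\tau/\varepsilon}*Z^e .$$
Define $z^e$ to be zero before the alarm, $\zeta$ until $x=\bar\tau/\varepsilon$, and $\hat\zeta$ after $x=2\bar\tau/\varepsilon$. In between, use a smooth convex combination on that time scale.

On $\mathcal H(L)$, we have $\hat\zeta+Z^e\ge0$ and $|Z^e|\le C_0m\sqrt{x/\bar\tau}$ for $x\ge\bar\tau$. Since $\zeta$ is convex, a large $K$ ensures
$$z^e+Z^e\ge0\qquad\text{for }x\ge K\bar\tau. \tag{21}$$
Beyond $K\bar\tau$, the function $\zeta$ is a polynomial of degree below $\rho$. The Leibniz rule therefore gives $|(z^e)^{(\rho)}|\le C_K\varepsilon$ there.

Use the command $z_j=z^g+z^e+\vartheta_j\tilde m$. For a recoverable contact, take $\tilde m=0$. Otherwise, let $\tilde m$ be $m$ times a fixed smooth function, with
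$$m_j+C_2\varepsilon m\le\tilde m\le m_j+2C_2\varepsilon m .$$
For $C_1$ large, $z_j^{(\rho)}$ lies in $[-C_K\varepsilon,\alpha_j-\varepsilon]$ on $\mathcal H(L)$.

A partition of unity gives a continuous $\bar u(t)\in\operatorname{int}\mathcal U$ with $b_j(\bar u-u^*)>\alpha_j-\varepsilon$. Take $d_j$ to be a sufficiently close Lipschitz approximation of $(\bar u-u^*)/(b_j(\bar u-u^*))$, normalized by $b_jd_j=1$. It is bounded independently of $\varepsilon$. Convexity of $\mathcal U$ and Assumption 1 give (C1).

*Step 3: the risk just after an alarm.* On $\mathcal H(L)$ and for $x\le K\bar\tau$, the process $Z^e$ differs by $o(m)$ from its martingale part $M^e$. By Proposition 2, the quadratic variation satisfies $[M^e]_x\le(1+o(1))\sigma^2s^2x$ there, with $s=s_j(t_a)$.

Let $\theta_*$ be the maximizer in (3) at $t_a$, and put $\varpi=\sqrt{2L/\theta_*}/(\sigma s)$. By the exponential supermartingale inequality, outside an event of probability $\delta^{1+\varepsilon}$,
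$$-M^e_x\le(1+\varepsilon)L/\varpi+\tfrac12\varpi[M^e]_x\quad\text{for all }x .$$
The line $L/\varpi+\varpi\sigma^2s^2x/2$ is tangent to $\sigma s\sqrt{2Lx}$ at $\theta_*$. By (3), it is also tangent there to the convex curve $m_j(t_a)+\alpha_j(t_a)x^\rho/\rho!$, so it lies below that curve. Consequently, for $C_2$ large and independent of $\varepsilon$,
$$\tilde m+z^e+Z^e\ge0\qquad\text{for }0\le x\le K\bar\tau .$$
Together with (21) and Step 1, this proves (C2) for contacts that are not recoverable. Let $\mathcal E$ be $\mathcal H(L)$ with these exceptional events removed. Then $\mathbb P(\mathcal E^c)\le\delta^2+C\delta^{1+\varepsilon}\le\delta$.

*Step 4: recoverable contacts.* Here $\rho=2$ and $m=\bar\tau^2$. Unless $t_j-K\bar\tau<t_a<t_j$, the clause is met at $t_j$ by Step 1 and (21). In the remaining case, consider $t=t_a+K\bar\tau\in\mathcal K_j$. Put $a_0=-\frac{d^2}{dt^2}h_j(x^*_t)|_{t_j}$. Then
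$$h_j(x^*_t)+z_j+Z\ge\Big(\tfrac12\big(\alpha_j(t_j)-a_0-C_1\varepsilon-o(1)\big)K^2-C_0\sqrt K\Big)m .$$
This is positive when $K$ is large and $\varepsilon$ is small.

*Step 5: the cost.* The command $z^e$ and its derivatives are bounded on $\mathcal E$, and they vanish without an alarm. They contribute $o(m)$. The energy of $\vartheta_j\tilde m$ is $O(m^2)$. So (C3) holds, and (19) gives the asserted bound plus $C\varepsilon m$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 1.* Items 1 and 2 follow from Theorems 2–4. Theorem 2 also gives the lower bound in item 3.

For the upper bound, suppose that $\Pi/(\sigma^\gamma+m)\to\infty$ along a sequence. Decrease $\delta$ so that the new scale $m'$ satisfies $m'\to0$, $m'/(\sigma^\gamma+m)\to\infty$ and $m'=o(\Pi)$. Decreasing $\delta$ cannot lower the optimal value. Theorem 4 then gives $\Pi\le Cm'$, a contradiction. ∎

## VII. Examples

Both examples use a double integrator with $g$ the identity and each input component in $[-\bar u,\bar u]$. Remark 1 applies, and (4) is assumed. In both, $s=|b|=1$ and $u^*=0$ on the contact set, so the margin (3) is
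$$m_*=\tfrac34\big(2\sigma^4L^2/\bar u\big)^{1/3}.$$

*a) Reaching a goal.* A planar robot starts at rest and must enter a disk by time $T$, with $\ell=\Phi=0$. The disk is centered on a coordinate axis through the start, and its nearest point is at distance $d$. Assume $\bar u>3d/T^2$.

The optimal acceleration is $3d(T-t)/T^3$ toward the disk. There is one hard point contact, at $T$, with $\lambda=3d/T^3$. Assumption 3 holds because the Lagrangian is strongly convex near $u^*$. Hence
$$\Pi\sim\begin{cases}\Lambda_3\lambda^{4/5}\sigma^{6/5},&L\ll\sigma^{-1/5},\\ \lambda m_*,&L\gg\sigma^{-1/5}.\end{cases}$$

*b) Staying above a floor.* A scalar robot with height $q$ must satisfy $\square_{[0,T]}(q\ge0)$, with $\ell=q$ and $\Phi=0$. It starts at rest at height $a^4/72$, where $0<a<T$ and $\bar u>a^2/6$.

The optimal path is $q^*=a(a-t)_+^3/18-(a-t)_+^4/24$. It has the hard arc $[a,T]$, with $\lambda=1$ and an atom of mass $a/3$ at time $a$. The Lagrangian is again strongly convex, and
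$$\Pi\sim\begin{cases}\Lambda_4(T-a)\,\sigma^{8/7},&L\ll\sigma^{-2/7},\\ (T-2a/3)\,m_*,&L\gg\sigma^{-2/7}.\end{cases}$$

## VIII. Conclusion

We have determined the small-noise price of an STL chance constraint near a regular nominal optimum, for the risks in (4). At moderate risks, the price is set by following typical noise and does not depend on $\delta$ to leading order. At smaller risks, when the contacts of maximal degree are hard or recoverable, it is set by the explicit margins (3). Both scales are smaller than the margin of a fixed-gain tube.

The results are asymptotic and do not give a numerical certificate at a prescribed noise level. The constants $\Lambda_k$ are characterized by scalar convex problems but are not evaluated. The exact constant at the crossover $m\asymp\sigma^\gamma$, coupled contacts, and saturated nominal inputs remain open.

## References

[1] L. Ma, Z. Liu, G. Chou, and Y. Chen, "Feedback motion planning for stochastic nonlinear systems with signal temporal logic specifications," arXiv:2605.02361, 2026.

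[2] Z. Liu, L. Ma, and Y. Chen, "Trajectory optimization of stochastic systems under chance constraints via set erosion," arXiv:2504.04705, 2025.

[3] Z. Liu, L. Ma, H. Yu, and Y. Chen, "Concentration of stochastic system trajectories with time-varying contraction conditions," arXiv:2604.01403, 2026.

[4] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," in *FORMATS/FTRTFT*, 2004.

[5] W. H. Fleming, "Stochastic control for small noise intensities," *SIAM J. Control*, vol. 9, 1971.

[6] P. Dupuis and H. J. Kushner, "Minimizing escape probabilities: A large deviations approach," *SIAM J. Control Optim.*, vol. 27, 1989.

[7] D. Criens and F. Fuchs, "Risk-sensitive exit-time control for stochastic differential equations with path-dependent coefficients," arXiv:2607.18192, 2026.

[8] O. So, E. Yu, and C. Fan, "LEAP-CBF: A safety filter for uncertain systems with least-effort adversarial potentials," arXiv:2609.28364, 2026.

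[9] J.-M. Lasry and P.-L. Lions, "Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints," *Math. Ann.*, vol. 283, 1989.

[10] Y. Han and S. N. T. Tu, "Remarks on the vanishing viscosity process of state-constraint Hamilton–Jacobi equations," *Appl. Math. Optim.*, vol. 86, 2022.

[11] P. Hsu, "Short-time asymptotics of the heat kernel on a concave boundary," *SIAM J. Math. Anal.*, vol. 20, 1989.

[12] P. L. Ferrari and H. Spohn, "Constrained Brownian motion: Fluctuations away from circular and parabolic barriers," *Ann. Probab.*, vol. 33, 2005.

[13] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," *Stochastic Process. Appl.*, vol. 125, 2015.

[14] M. A. Lifshits and S. E. Nikitin, "Energy saving approximation of Wiener process under unilateral constraints," arXiv:2306.13305, 2023.

[15] J. Cai, M. Rosenbaum, and P. Tankov, "Asymptotic lower bounds for optimal tracking: A linear programming approach," *Ann. Appl. Probab.*, vol. 27, 2017.

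[16] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[17] J. F. Bonnans and A. Hermant, "No-gap second-order optimality conditions for optimal control problems with a single state constraint and control," *Math. Program.*, vol. 117, 2009.
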